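# ASVRG Revisited: A Proof Without a Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorems of Shang et al. (2018) for accelerated proximal SVRG (ASVRG), with the same algorithm, parameter range and constants. Earlier analyses use Young's inequality to isolate the variance of the gradient estimator, bound it by co-coercivity, and cancel the bound against the momentum term. We replace these three steps with one identity: a mean-zero shift of the snapshot cancels the randomness of the new iterate. The proof then proceeds as in the deterministic case, and no gradient norm appears. A similar shift shows that the linear rate holds for step sizes up to $1/L$, where the original theorem stops at $1/(2L)$.

## 1. Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}\;F(x):=f(x)+g(x),\qquad f:=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

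where all functions are convex and the proximal map of $g$ is available. SVRG (Johnson and Zhang, 2013) and Prox-SVRG (Xiao and Zhang, 2014) keep a snapshot $\tilde x$, draw an index $i$ with probability $p_i$, and estimate $\nabla f(x)$ by

$$v=\nabla f(\tilde x)+\frac{\nabla f_i(x)-\nabla f_i(\tilde x)}{np_i}. \tag{2}$$

On $L$-smooth, $\mu$-strongly convex (SC) problems they reach accuracy $\varepsilon$ with $\mathcal O((n+L/\mu)\log(1/\varepsilon))$ component gradients.

Katyusha (Allen-Zhu, 2018) reduces $L/\mu$ to $\sqrt{nL/\mu}$ by pulling the iterates toward the snapshot. Several later works simplify or unify the method and its analysis. MiG (Zhou et al., 2018) and ASVRG (Shang et al., 2018) keep a single momentum term. Varag (Lan et al., 2019) treats the SC and non-SC cases together, VRADA (Song et al., 2020) uses an estimate sequence, and Joulani et al. (2020) use online learning. To our knowledge, all of these analyses pass through a form of Katyusha's variance lemma,

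$$\mathbb E\|v-\nabla f(x)\|^2\le 2L\,\big[f(\tilde x)-f(x)-\langle\nabla f(x),\tilde x-x\rangle\big]. \tag{3}$$

The difficulty is that the new iterate is correlated with $v$. Young's inequality converts this correlation into the left side of (3). Co-coercivity (Nesterov, 2004, Theorem 2.1.5) is used to prove (3). The momentum term then cancels its right side. Recent accounts still argue through a variance bound, both with acceleration (Liu et al., 2026) and without it (Fareed and Lodhi, 2026).

**Our Contributions.** We remove the correlation by changing the point at which the estimator is evaluated. Table 1 compares the two arguments.

- We prove the one-epoch inequality of ASVRG in a few lines (Section 3.2 and Appendix A). The functions enter only through the basic inequalities for convexity, smoothness and strong convexity.
- We deduce both main theorems of Shang et al. (2018) with their exact constants, together with the oracle complexity $\mathcal O((n+\sqrt{nL/\mu})\log(1/\varepsilon))$.
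- We extend the linear rate to larger step sizes, and recover the mini-batch and non-smooth results. The main proof does not depend on these extensions.

**Table 1:** Ingredients in the proof of the one-epoch inequality.

| Ingredient | Proof through (3) | This paper |
|---|:-:|:-:|
| Convexity and the quadratic upper bound | yes | yes |
| Strong convexity of the proximal subproblem | yes | yes |
| The mean minimizes mean squared distance | yes | yes |
| Young's inequality | yes | no |
| Co-coercivity | yes | no |
| Variance lemma for $v$ | yes | no |
| Cancellation of the bracket in (3) | yes | no |
| The affine identity (10) | no | yes |

## 2. Preliminaries

The norm is Euclidean. The function $g$ is proper, closed and convex, $x^\star$ minimizes $F$, and the initial point $\tilde x^0$ lies in $\operatorname{dom}g$. All $p_i$ are positive.

**Assumption 1.** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$.

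**Assumption 2.** The function $g$ is $\mu$-strongly convex, with $\mu>0$.

Put $L:=\max_i L_i/(np_i)$, which Shang et al. denote by $\widetilde L$. Averaging with weights $p_i$ shows that $L\ge\frac1n\sum_iL_i$. Write the tangents at a point $a$ as

$$T^i_a(u):=f_i(a)+\langle\nabla f_i(a),u-a\rangle,\qquad T_a:=\frac1n\sum_iT^i_a .$$

Assumption 1 gives the usual bounds

$$T_a^i(u)\le f_i(u)\le T_a^i(u)+\tfrac{L_i}2\|u-a\|^2,\qquad T_a(u)\le f(u)\le T_a(u)+\tfrac L2\|u-a\|^2. \tag{4}$$

If $a$ minimizes a $\nu$-strongly convex function $h$, then $0\in\partial h(a)$, and so

$$h(a)\le h(u)-\tfrac\nu2\|u-a\|^2\quad\text{for all }u. \tag{5}$$

## 3. Accelerated Proximal SVRG

This section recalls the method of Shang et al. (2018) and introduces the two objects used in our proof.

### 3.1 The Algorithms

Every epoch has length $m$. As in the original analysis, shorter warm-up epochs count as initialization.

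> **Epoch $s$, with step size $\eta>0$ and momentum parameter $\omega$.**
> 1. Put $\tilde x=\tilde x^{s-1}$ and compute $\nabla f(\tilde x)$.
> 2. Set $y_0^s=\tilde x$ (Option I), or $y_0^s=y_m^{s-1}$ with $y_0^1=\tilde x^0$ (Option II). Set $x_0^s=(1-\omega)\tilde x+\omega y_0^s$.
> 3. For $t=1,\dots,m$, draw a fresh index, form $v$ by (2) at $x=x^s_{t-1}$, and set
> $$y_t^s=\arg\min_u\Big\{\langle v,u\rangle+g(u)+\frac{\omega}{2\eta}\|u-y^s_{t-1}\|^2\Big\},\qquad x_t^s=(1-\omega)\tilde x+\omega y_t^s .$$
> 4. Set $\tilde x^s=\frac1m\sum_{t=1}^m x_t^s$.

The original parameter range is $L\eta<1/2$ and $0<\omega\le1-\frac{L\eta}{1-L\eta}$. Equivalently,

$$0<\omega<1\quad\text{and}\quad L+\frac{L}{1-\omega}\le\frac1\eta. \tag{6}$$

**Algorithm 1** (SC case) uses a constant $\omega$ and either option.

**Algorithm 2** (non-SC case) uses Option II with $\omega=\omega_{s-1}$ in epoch $s$. Here $\omega_0=1-\frac{L\eta}{1-L\eta}$, and $\omega_s$ is the positive solution of $(1-\omega_s)/\omega_s^2=1/\omega_{s-1}^2$.

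### 3.2 An Affine Model and a Shifted Snapshot

Fix inner step $t$. Write $x,y$ for the iterates before it, $x^+,y^+$ for those after it, and $\mathbb E_t$ for expectation over its index $i$ given the past. Apply the formula (2) to tangents in place of gradients:

$$\ell:=T_{\tilde x}+\frac{T_x^i-T_{\tilde x}^i}{np_i}.$$

This affine function has gradient $v$. Hence $y^+$ minimizes the $(\omega/\eta)$-strongly convex function

$$M(u):=\ell(u)+g(u)+\frac\omega{2\eta}\|u-y\|^2. \tag{7}$$

The model has two properties:

$$\mathbb E_t\,\ell(u)=T_x(u)\qquad\text{if }u\text{ does not depend on }i, \tag{8}$$

$$\ell(u)\le T_{\tilde x}(u)+\tfrac L2\|u-\tilde x\|^2\qquad\text{for every }u\text{ and every }i. \tag{9}$$

The first follows by averaging. The second holds because (4) gives $T^i_x(u)\le f_i(u)\le T^i_{\tilde x}(u)+\frac{L_i}2\|u-\tilde x\|^2$.

We cannot apply (8) at $x^+=(1-\omega)\tilde x+\omega y^+$, because $y^+$ depends on $i$. We therefore move the snapshot against the fluctuation of $y^+$, and define

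$$z:=\tilde x-\frac{\omega}{1-\omega}\,(y^+-\mathbb E_ty^+).$$

Then

$$\mathbb E_tz=\tilde x\qquad\text{and}\qquad(1-\omega)z+\omega y^+=\mathbb E_tx^+. \tag{10}$$

The point $\mathbb E_tx^+$ does not depend on $i$, so (8) applies there. At the random point $z$ we use (9).

**Remark (sources).** With exact gradients, $z=\tilde x$, and our argument becomes the familiar one for deterministic acceleration (Auslender and Teboulle, 2006; Tseng, 2010). Random models are a standard tool (Davis and Drusvyatskiy, 2019). Xiao and Zhang (2014) also compare the stochastic step with a non-random point, in their case the full-gradient step.

The inequality behind (9) is classical: optimizing it over $u$ is the textbook proof of co-coercivity. In earlier analyses, Young's inequality then undoes that optimization. Evaluating (9) directly at $z$ makes both steps unnecessary. The new ingredient is the use of (10).

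## 4. Convergence Analysis

We first state the key inequality and then its consequences. All proofs are in the appendices. Write

$$\Delta_s:=\mathbb E[F(\tilde x^s)-F(x^\star)],\qquad R_t^s:=\mathbb E\|y_t^s-x^\star\|^2,\qquad r:=\|\tilde x^0-x^\star\|.$$

Oracle complexity is the number of component gradients needed to reach an expected gap of at most $\varepsilon$, where $0<\varepsilon\le\Delta_0/2$.

**Lemma 1.** *Under Assumption 1 and condition (6), an epoch with either option satisfies*

$$\Delta_s\le(1-\omega)\Delta_{s-1}+\frac{\omega^2}{2m\eta}\,(R_0^s-R_m^s). \tag{11}$$

### 4.1 Analysis for Strongly Convex Objectives

The next two results recover Theorem 3 and Corollaries 4 and 5 of Shang et al. (2018).

**Theorem 2.** *Under Assumptions 1 and 2 and condition (6), Algorithm 1 with Option I satisfies*

$$\Delta_s\le\rho^s\Delta_0,\qquad \rho:=1-\omega+\frac{\omega^2}{m\mu\eta}.$$

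*In particular, it converges geometrically whenever $\rho<1$.*

**Corollary 3.** *Let Assumptions 1 and 2 hold, let $m=\Theta(n)$, and choose $\eta,\omega$ as in Appendix B2.*

*(a) Option I has oracle complexity $\mathcal O((n+L/\mu)\log(\Delta_0/\varepsilon))$. This is $\mathcal O(\sqrt{nL/\mu}\,\log(\Delta_0/\varepsilon))$ when $m\mu/L$ lies between two positive constants.*

*(b) Restart Option II every $K=\lceil2\rho/\omega\rceil$ epochs from the average of the last $K$ snapshots. Each period at least halves the expected gap, and the oracle complexity is*

$$\mathcal O\Big(\big(n+\sqrt{nL/\mu}\,\big)\log\frac{\Delta_0}\varepsilon\Big).$$

### 4.2 Analysis for Non-Strongly Convex Objectives

The following is Theorem 7 of Shang et al. (2018).

**Theorem 4.** *Let Assumption 1 hold and let $\alpha:=1/(L\eta)>2$. For every $S\ge1$, Algorithm 2 satisfies*

$$\Delta_S\le\frac{4(\alpha-1)\Delta_0}{(\alpha-2)^2(S+1)^2}+\frac{2r^2}{\eta m(S+1)^2}.$$

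*For fixed $\alpha$ and $m=\Theta(n)$, its oracle complexity is $\mathcal O\big(n\sqrt{\Delta_0/\varepsilon}+r\sqrt{nL/\varepsilon}\big)$.*

## 5. Extensions

### 5.1 Larger Step Sizes

With Option I, the shift can be centered at $y$ in place of $\mathbb E_ty^+$. The quadratic upper bound is then needed only around the snapshot, and the first term $L$ in (6) disappears.

**Theorem 5.** *Theorem 2 remains true when (6) is weakened to $0<\omega\le1-L\eta$.*

Thus every $\eta<1/L$ gives linear convergence for a suitable $\omega$.

### 5.2 Mini-Batch

Let $n\ge2$ and $p_i=1/n$, and average (2) over a uniformly random set of $b$ indices. Here $m$ still counts inner steps. Put $\tau:=\frac{n-b}{b(n-1)}$.

**Theorem 6.** *Lemma 1 and Theorem 2 hold for the mini-batch method when (6) is replaced by $L\eta<1$ and $0<\omega\le1-\frac{\tau L\eta}{1-L\eta}$. Under the hypotheses of Theorem 4, Algorithm 2 with $\omega_0=1-\frac{\tau}{\alpha-1}$ satisfies*

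$$\Delta_S\le\frac{4(\alpha-1)\tau\Delta_0}{(\alpha-1-\tau)^2(S+1)^2}+\frac{2r^2}{\eta m(S+1)^2}.$$

### 5.3 Regularization and Non-Smooth Settings

The remaining complexities in Shang et al. (2018) come from the adaptive regularization and smoothing of Allen-Zhu and Hazan (2016). Appendix C3 verifies these reductions for completeness. For non-smooth $f_i$, an oracle call evaluates the proximal map of $f_i$.

**Corollary 7.** *Combined with these reductions, the method of Corollary 3(b) has oracle complexity $\mathcal O(n\log(\Delta_0/\varepsilon)+N)$, where*

- *$N=r\sqrt{nL/\varepsilon}$ under Assumption 1;*
- *$N=G\sqrt{n/(\mu\varepsilon)}$ if each $f_i$ is convex and $G$-Lipschitz and Assumption 2 holds;*
- *$N=\sqrt n\,Gr/\varepsilon$ if each $f_i$ is convex and $G$-Lipschitz.*

## 6. Conclusions

We proved the convergence theorems for ASVRG without estimating the variance of its gradient estimator. Two facts about the sampled model suffice: it is unbiased, and it lies below one fixed parabola tangent to $f$ at the snapshot. A shift of the snapshot lets the deterministic proof use both. We have not determined whether the step-size range of Theorem 5 is also valid for Option II.

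## Appendix A. Proof of Lemma 1

Use the notation of Section 3.2 and put $W:=\mathbb E_t\|y^+-y\|^2$. Apply (9) at $z$. Since $\mathbb E_tz=\tilde x$ and $\mathbb E_t\|y^+-\mathbb E_ty^+\|^2\le W$,

$$\mathbb E_t\ell(z)\le f(\tilde x)+\frac L2\,\mathbb E_t\|z-\tilde x\|^2\le f(\tilde x)+\frac{L\omega^2}{2(1-\omega)^2}W. \tag{12}$$

As $x^+-x=\omega(y^+-y)$, we obtain

$$
\begin{aligned}
\mathbb E_tf(x^+)&\le T_x(\mathbb E_tx^+)+\tfrac{L\omega^2}2W&&\text{by (4)}\\
&=(1-\omega)\,\mathbb E_t\ell(z)+\omega\,\mathbb E_t\ell(y^+)+\tfrac{L\omega^2}2W&&\text{by (8) and (10)}\\
&\le(1-\omega)f(\tilde x)+\omega\,\mathbb E_t\ell(y^+)+\tfrac{\omega^2}{2\eta}W&&\text{by (12) and (6).}
\end{aligned}
$$

Add the expectation of $g(x^+)\le(1-\omega)g(\tilde x)+\omega g(y^+)$. Then apply (5) to $M$ with $u=x^\star$, and use $\mathbb E_t\ell(x^\star)=T_x(x^\star)\le f(x^\star)$:

$$
\begin{aligned}
\mathbb E_tF(x^+)&\le(1-\omega)F(\tilde x)+\omega\,\mathbb E_tM(y^+)\\
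&\le(1-\omega)F(\tilde x)+\omega F(x^\star)+\frac{\omega^2}{2\eta}\big(\|y-x^\star\|^2-\mathbb E_t\|y^+-x^\star\|^2\big).
\end{aligned}
$$

Take full expectations and average over $t=1,\dots,m$. The distances telescope, and $F(\tilde x^s)\le\frac1m\sum_tF(x_t^s)$ gives (11). ∎

## Appendix B. Proofs of the Convergence Rates

These deductions from (11) are the standard ones, and follow Shang et al. (2018).

### B1: Proof of Theorem 2

Option I has $y_0^s=\tilde x^{s-1}$, so (5) applied to $F$ gives $R_0^s\le2\Delta_{s-1}/\mu$. Hence (11) yields $\Delta_s\le\rho\Delta_{s-1}$. ∎

### B2: Proof of Corollary 3

An epoch costs $\mathcal O(n)$ gradients. Condition (6) holds whenever $0<\omega\le1/2$ and $\eta\le1/(3L)$.

(a) Take $\eta=1/(3L)$ and $\omega=\min\{1/2,\,m\mu\eta/2\}$. Then $\rho\le1-\omega/2$ and $n/\omega=\mathcal O(n+L/\mu)$. If $m\mu/L=\Theta(1)$, then $n+L/\mu=\Theta(\sqrt{nL/\mu})$.

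(b) Sum (11) over $s=1,\dots,K$, using $R_0^{s+1}=R_m^s$ and $R_0^1\le2\Delta_0/\mu$. This gives $\omega\sum_{s=1}^K\Delta_s\le\rho\Delta_0$. By convexity, the average snapshot has expected gap at most $\rho\Delta_0/(\omega K)\le\Delta_0/2$. The same holds for each later period, conditionally on its starting point.

Take $\omega=\min\{1/2,\sqrt{m\mu/(3L)}\}$ and $\eta=\omega^2/(m\mu)\le1/(3L)$. Then $\rho\le2$, so a period costs $\mathcal O(n/\omega)=\mathcal O(n+\sqrt{nL/\mu})$. ∎

### B3: Proof of Theorem 4

The recursion for $\omega_s$ gives

$$\frac1{\omega_s}=\frac12+\sqrt{\frac14+\frac1{\omega_{s-1}^2}}\ \ge\ \frac12+\frac1{\omega_{s-1}}.$$

Thus $\omega_s$ decreases, (6) holds in every epoch, and $\omega_{S-1}\le2/(S+1)$. Divide (11) by $\omega_{s-1}^2$ and sum over $s=1,\dots,S$. Both the gaps and the distances telescope, leaving

$$\frac{\Delta_S}{\omega_{S-1}^2}\le\frac{1-\omega_0}{\omega_0^2}\,\Delta_0+\frac{r^2}{2m\eta}.$$

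Since $(1-\omega_0)/\omega_0^2=(\alpha-1)/(\alpha-2)^2$, the bound follows. Solving for $S$ and multiplying by the epoch cost $\mathcal O(n)$ gives the complexity. ∎

## Appendix C. Proofs of the Extensions

### C1: Proof of Theorem 5

Condition on the start of an epoch and drop the superscript $s$. Write $F=D+H$, where $D:=f-T_{\tilde x}$ and $H:=g+T_{\tilde x}$. Let $\ell_t$ be the model at step $t$, and put $d_t:=\ell_t-T_{\tilde x}$. For the proof only, draw one more index to define $d_{m+1}$ at $x_m$.

For any $u$, we have $x_{t-1}=(1-\omega)z+\omega u$ with $z=\tilde x-\frac\omega{1-\omega}(u-y_{t-1})$. Since $d_t$ is affine, (9) and $L/(1-\omega)\le1/\eta$ give, for every outcome,

$$d_t(x_{t-1})\le\omega d_t(u)+\frac{\omega^2}{2\eta}\|u-y_{t-1}\|^2. \tag{13}$$

For $t\le m$, take $u=y_t$ and add $\omega H(y_t)$. The right side becomes $\omega M(y_t)$, so (5) yields

$$d_t(x_{t-1})+\omega H(y_t)\le\omega\big[d_t(x^\star)+H(x^\star)\big]+\frac{\omega^2}{2\eta}\big(\|y_{t-1}-x^\star\|^2-\|y_t-x^\star\|^2\big).$$

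Sum these inequalities, and add (13) with $t=m+1$ and $u=x^\star$. Because $x_0=\tilde x$, we have $d_1\equiv0$. For $t=2,\dots,m+1$, (8) gives $\mathbb E_td_t(x_{t-1})=D(x_{t-1})$ and $\mathbb E_td_t(x^\star)\le D(x^\star)$. Therefore

$$\sum_{t=1}^m\mathbb E\big[D(x_t)+\omega H(y_t)\big]\le m\omega F(x^\star)+\frac{\omega^2}{2\eta}\|\tilde x-x^\star\|^2.$$

The function $H$ is convex and $H(\tilde x)=F(\tilde x)$, so $F(x_t)\le D(x_t)+\omega H(y_t)+(1-\omega)F(\tilde x)$. Averaging over $t$ and taking full expectations gives (11) without the term $-R_m^s$. This is all that B1 uses. ∎

### C2: Proof of Theorem 6

Let $\ell^i$ be the model for index $i$, and let $I$ be the batch. Then $\ell=\frac1b\sum_{i\in I}\ell^i$ still satisfies (8). If $b=n$, the step is deterministic, and Appendix A applies with $z=\tilde x$ and $\ell(z)\le f(\tilde x)$.

Suppose $b<n$, so that $\omega<1$. Put $\xi_i:=\mathbb E_t[z-\tilde x\mid i\in I]$ and $V:=\frac1n\sum_i\|\xi_i\|^2$. Then $\sum_i\xi_i=0$. Since each $\ell^i$ is affine, (9) gives

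$$\mathbb E_t\ell(z)=\frac1n\sum_i\ell^i(\tilde x+\xi_i)\le f(\tilde x)+\frac L2V.$$

Let $\xi_I:=\frac1b\sum_{i\in I}\xi_i$. An index lies in $I$ with probability $\frac bn$, and a pair of distinct indices does so with probability $\frac{b(b-1)}{n(n-1)}$. Expanding the sums gives

$$\mathbb E_t\langle z-\tilde x,\xi_I\rangle=V,\qquad\mathbb E_t\|\xi_I\|^2=\tau V.$$

By Cauchy–Schwarz, $V\le\tau\,\mathbb E_t\|z-\tilde x\|^2$. Thus (12) holds with $\tau L$ in place of $L$. Appendix A now requires only $L+\tau L/(1-\omega)\le1/\eta$, which is the stated range. The proofs B1 and B3 then apply, with $(1-\omega_0)/\omega_0^2=\tau(\alpha-1)/(\alpha-1-\tau)^2$. ∎

### C3: Proof of Corollary 7

Put $\varepsilon_k:=2^{-k}\Delta_0$. Obtain $F_k$ from $F$ by making whichever of the following changes are needed.

- Without Assumption 2, add $\frac{\varepsilon_k}{2r^2}\|x-\tilde x^0\|^2$ to $g$.
- For $G$-Lipschitz components, replace $f_i$ by
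$$\max_{\|q\|\le G}\Big\{\langle q,x\rangle-f_i^*(q)+\frac{\varepsilon_k}{2G^2}\big(G^2-\|q\|^2\big)\Big\},$$
where $f_i^*$ is the convex conjugate, and sample uniformly. This function is a Moreau envelope of $f_i$ plus a constant. It is convex and $(G^2/\varepsilon_k)$-smooth (Nesterov, 2005). It decreases with $k$ and lies between $f_i$ and $f_i+\varepsilon_k/2$, because $\operatorname{dom}f_i^*$ lies in the ball of radius $G$.

It follows that $F_k\ge F_{k+1}\ge F$ and $F_k(x^\star)\le F(x^\star)+\varepsilon_k$.

Let $w_0=\tilde x^0$, and obtain $w_{k+1}$ from $w_k$ by two restart periods on $F_k$. These reduce the expected gap of $F_k$ by a factor of at least four. Hence $e_k:=\mathbb EF_k(w_k)-F(x^\star)$ satisfies

$$e_{k+1}\le\tfrac14e_k+\tfrac34\big(\min F_k-F(x^\star)\big)\le\tfrac14e_k+\tfrac34\varepsilon_k .$$

Since $e_0\le3\varepsilon_0$, induction gives $e_k\le3\varepsilon_k$. So $\lceil\log_2(3\Delta_0/\varepsilon)\rceil$ stages suffice.

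Stage $k$ costs $\mathcal O(n+\sqrt{n\kappa_k})$, where $\kappa_k$ equals $Lr^2/\varepsilon_k$, $G^2/(\mu\varepsilon_k)$ or $G^2r^2/\varepsilon_k^2$ in the three cases. The terms $\sqrt{n\kappa_k}$ grow geometrically, and their sum is $\mathcal O(N)$. ∎
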